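\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}
\setlist[description]{noitemsep}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EH}{\mathrm{EH}}
\newcommand{\GF}{\Gamma_{\mathrm{F}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Lexical Leapfrogging under a Harm Constraint:\\ A Short Proof by Net Outflows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A change of treatment policy can raise the average outcome and still leave some individuals worse off. Scauda, Freidling and Zhao determined the best change under a budget on worst-case expected harm, provided that harm is subadditive and the best treatment stochastically dominates the others: subgroups are taken in order of a priority score and sent straight to the best treatment. Their proof eliminates the other destinations one at a time, each by three transformations of the transition kernel. We prove the same theorem, under the same assumptions, without transforming the kernel. A single coupling of the potential outcomes and one triangle inequality show that every transition pays at least the full worst-case price for its net outflow from each treatment. The theorem then follows from the Neyman--Pearson argument.
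\end{abstract}

\section{Introduction}

A policy maker who wishes to ``do no harm'' cannot judge a reform by its average effect alone. Whether a person is harmed depends on two potential outcomes, and experiments reveal only their separate distributions. A cautious response is to cap the expected harm under every joint distribution compatible with these marginals, and to maximize welfare under that cap.

With more than two treatments, this is not obviously a problem of ranking subgroups. People may be moved between any two arms, and the least favorable joint distribution depends on all the moves together. \citet[Theorem~3]{sfz} showed that a ranking nevertheless solves the problem when harm is subadditive and one arm is stochastically dominant. This article gives a short proof of their theorem. The idea is to disregard who moves where, and to record only how much each arm shrinks.

\subsection{Preview of the mathematical results}\label{sec:preview}

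We use the model of \citet{sfz}. An individual has covariates $X$ in a measurable space $\mathcal X$, a current treatment $Z$ in a finite set $\mathcal Z$, and real potential outcomes $Y(\cdot)=(Y(z):z\in\mathcal Z)$. The baseline policy is $d(z\mid x)=\Prob(Z=z\mid X=x)$. A \emph{policy transition} is a Markov kernel $\kappa(z'\mid z,x)$ that generates a new treatment $Z'$. The standing assumptions are as follows.
\begin{description}
\item[A1] Given $X$, the pair $(Z,Z')$ is independent of $Y(\cdot)$.
\item[A2] Each $Y(z)$ is integrable and has a known conditional law $\gamma_z(x)$ given $X=x$.
\item[A3] Harm is measured by a function $h:\R\to[0,\infty)$ that vanishes on $[0,\infty)$.
\end{description}
After discarding a null set, every $\gamma_z(x)$ has a finite mean. The Fr\'echet class $\GF(x)$ is the set of joint laws with marginals $\gamma_z(x)$, $z\in\mathcal Z$, and $\GF$ is the set of conditional laws $\gamma$ of $Y(\cdot)$ given $X$ with $\gamma(x)\in\GF(x)$ for all $x$. For a budget $B\geq0$, the problem is
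\begin{equation}\label{eq:problem}
\underset{\kappa}{\text{maximize}}\quad \E_\kappa\{Y(Z')\}
\quad\text{subject to}\quad
\sup_{\gamma\in\GF}\EH_{\kappa,\gamma}\leq B,
\end{equation}
where $\EH_{\kappa,\gamma}=\E_{\kappa,\gamma}\{h(Y(Z')-Y(Z))\}$ is the expected harm.

Let $z^*(x)$ maximize $\E\{Y(z)\mid X=x\}$, with ties broken in a fixed order, and put $Y^*=Y(z^*(X))$. The gain, harm and worst-case harm of a move from $z$ to this best arm are
\begin{gather*}
\Delta(z,x)=\E\{Y^*-Y(z)\mid X=x\},\\
H_\gamma(z,x)=\E_\gamma\{h(Y^*-Y(z))\mid X=x\},
\qquad
H(z,x)=\sup_{\gamma(x)\in\GF(x)}H_\gamma(z,x).
\end{gather*}
All three are nonnegative and vanish at $z=z^*(x)$. The \emph{priority score} is $\Lambda=\Delta/H$, where $0/0=0$ and $a/0=\infty$ for $a>0$. A \emph{threshold rule} is a function
\begin{equation}\label{eq:threshold}
t(z,x)=\one\{\Lambda(z,x)>\lambda^*\}+\alpha^*\,\one\{\Lambda(z,x)=\lambda^*\},
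\qquad \lambda^*\in[0,\infty],\quad \alpha^*\in[0,1].
\end{equation}

\begin{theorem}[Scauda, Freidling and Zhao]\label{thm:main}
Assume that $h(y+y')\leq h(y)+h(y')$ for all $y,y'\in\R$, and that $\gamma_{z^*(x)}(x)$ stochastically dominates $\gamma_z(x)$ for all $z$ and $x$. For every $B\geq0$ there is a threshold rule $t$ such that \eqref{eq:problem} is solved by the following transition $\kappa^*$: an individual with $(Z,X)=(z,x)$ moves to $z^*(x)$ with probability $t(z,x)$ and otherwise stays at $z$.
\end{theorem}

The solution is called \emph{lexical} because subgroups move in order of $\Lambda$, and \emph{leapfrogging} because they skip all intermediate arms. The constants $\lambda^*$ and $\alpha^*$ are computed from $B$ in Section~\ref{sec:lexical}; the value $\lambda^*=\infty$ can arise there only when $B=0$.

Our proof compares the baseline policy $d$ with the policy $d'$ produced by an arbitrary transition. Arms with $d>d'$ are coupled to the best arm as harmfully as possible, and all other arms are coupled to it harmlessly. Under this one coupling, the transition already causes as much harm as sending the net outflows $(d-d')_+$ to the best arm would cause in the worst case. It also gains no more.

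\subsection{Related work and our contributions}

For two treatments, \citet{kallus} gave sharp bounds on the fraction of individuals harmed, and \citet{li}, \citet{wu} and \citet{jin} studied policies that keep this fraction below a limit. Ranking by a ratio of gain to cost under one linear constraint goes back to \citet{np} and \citet{dantzig}.

For several treatments, the only earlier proof of Theorem~\ref{thm:main} that we know is that of \citet{sfz}. It rests on their Lemma~2, which sorts the arms by mean and removes the moves into one suboptimal arm in three stages. Downward moves are deleted. Flows through the arm are then rerouted by an iterated, compensated shift. Finally the remaining inflow is split between its source and the best arm, and a recoupling of each admissible joint law shows that worst-case harm has not grown. Once this has been done for every suboptimal arm, a further coupling argument shows that the constraint is linear on the transitions that remain.

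Lemma~\ref{lem:outflow} below replaces this whole reduction. It needs no ordering of the arms, no modification of the kernel and no iteration. Its ingredients are not new: subadditivity, monotone coupling and the gluing of bivariate laws along the best arm all appear in \citet{sfz}. Bounding a transport cost from below by the change in distance to a base point is the easy half of Kantorovich--Rubinstein duality \citep[Chapter~1]{villani}. Our contribution is to apply that bound to the flow between arms, and to choose the coupling by the sign of the net flow so that all negative terms in the bound vanish.

\subsection{Paper outline}

Section~\ref{sec:lexical} recalls the Neyman--Pearson argument, Section~\ref{sec:leapfrog} proves the net outflow lemma, and Section~\ref{sec:main} deduces Theorem~\ref{thm:main}. Section~\ref{sec:discussion} comments on the role of the assumptions. The Appendix checks a point of measurability that arises only for uncountable $\mathcal X$.

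\section{One linear constraint and lexical ordering}\label{sec:lexical}

The hypotheses of Theorem~\ref{thm:main} are in force from now on. For $y\leq y'$ we have $h(y')\leq h(y)+h(y'-y)=h(y)$. Thus $h$ is nonincreasing, and $h(y)\leq h(-\lceil|y|\rceil)\leq(1+|y|)\,h(-1)$. By A2, it follows that $\Delta(z,X)$ and $H(z,X)$ are finite and integrable for each $z$. Inside an expectation, a function of $(z,x)$ written without arguments is evaluated at $(Z,X)$.

The following lemma is classical. We include its proof for completeness.

\begin{lemma}[Neyman--Pearson]\label{lem:np}
Some threshold rule $t$ maximizes $\E(c\Delta)$ over the measurable functions $c:\mathcal Z\times\mathcal X\to[0,1]$ with $\E(cH)\leq B$.
\end{lemma}

\begin{proof}
The function $G(\lambda)=\E(H\one\{\Lambda>\lambda\})$ is right-continuous and decreases to $G(\infty)=0$, since $H=0$ where $\Lambda=\infty$. Let $\lambda^*$ be the least $\lambda\in[0,\infty]$ with $G(\lambda)\leq B$. If $\lambda^*=\infty$, then $B=0$. A feasible $c$ then vanishes almost surely on $\{H>0\}$, so $\alpha^*=1$ gives the optimal rule $t=\one\{H=0<\Delta\}$.

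If $\lambda^*=0$, take $\alpha^*=0$. If $0<\lambda^*<\infty$, then $G(\lambda^*)\leq B\leq\E(H\one\{\Lambda\geq\lambda^*\})$, and we choose $\alpha^*$ so that $\E(tH)=B$. In both cases $t$ is feasible. For any feasible $c$ we have $(t-c)(\Delta-\lambda^*H)\geq0$ pointwise, and hence
\[
\E(t\Delta)-\E(c\Delta)\geq\lambda^*\{\E(tH)-\E(cH)\}\geq0.\qedhere
\]
\end{proof}

\section{Net outflows and leapfrogging}\label{sec:leapfrog}

Fix any transition $\kappa$, and let $d'(z'\mid x)=\sum_z d(z\mid x)\kappa(z'\mid z,x)$ be the resulting policy. The subgroups that shrink form the set
\[
S=\{(z,x):d(z\mid x)>d'(z\mid x)\}.
\]
Define the \emph{net outflow fraction} by $c=1-d'/d$ on $S$ and $c=0$ off $S$. Then $0\leq c\leq1$ and $c\,d=(d-d')_+$.

\begin{lemma}[Net outflow]\label{lem:outflow}
The net outflow fraction of any transition $\kappa$ satisfies
\[
\E_\kappa\{Y(Z')-Y(Z)\}\leq\E(c\Delta)
\qquad\text{and}\qquad
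\sup_{\gamma\in\GF}\EH_{\kappa,\gamma}\geq\E(cH).
\]
\end{lemma}

\begin{proof}
If $f\geq0$ and each $f(z,X)$ is integrable, then
\begin{equation}\label{eq:flow}
\E\{f(Z,X)-f(Z',X)\}
=\E\Big[\sum_{z}\{d(z\mid X)-d'(z\mid X)\}f(z,X)\Big]
\leq\E(cf),
\end{equation}
with equality if $f$ vanishes off $S$. By A1, the choice $f=\Delta$ gives the first claim.

For the second claim, let $\varepsilon>0$. We construct $\gamma\in\GF$ such that
\begin{equation}\label{eq:coupling}
H_\gamma\geq H-\varepsilon\ \text{ on }S,
\qquad
H_\gamma=0\ \text{ off }S.
\end{equation}
Nothing is required at $z=z^*(x)$, where $H_\gamma=H=0$. For each other $z$, choose a law for the pair $(Y^*,Y(z))$ given $X=x$. If $(z,x)\in S$, take one that comes within $\varepsilon$ of the supremum $H(z,x)$. If $(z,x)\notin S$, apply both quantile functions to the same uniform variable; dominance then gives $Y(z)\leq Y^*$, so the harm is zero. Now draw $Y^*$, and then draw the other $Y(z)$ independently from their chosen conditional laws given $Y^*$. This yields \eqref{eq:coupling}. (Appendix~\ref{app} shows that $\gamma$ can be taken measurable in $x$.)

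Subadditivity gives the triangle inequality
\[
h(Y(Z')-Y(Z))\geq h(Y^*-Y(Z))-h(Y^*-Y(Z')).
\]
Take expectations using A1, and apply the equality case of \eqref{eq:flow} to $f=H_\gamma$:
\[
\EH_{\kappa,\gamma}\geq\E\{H_\gamma(Z,X)-H_\gamma(Z',X)\}=\E(cH_\gamma)\geq\E(cH)-\varepsilon.
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

The coupling in this proof need not be the worst one for $\kappa$, as a small example shows.

\begin{example}
Omit covariates, let $h(y)=\max\{-y,0\}$, and let arms $0,1,2$ have binary outcomes with means $0.2$, $0.4$, $0.6$. Start from $d=(\frac12,\frac12,0)$ and let $\kappa$ move everyone up one arm. Only arm $0$ shrinks, so $c=(1,0,0)$, $\E(c\Delta)=0.2$ and $\E(cH)=0.1$. For uniform $U$, a coupling satisfying \eqref{eq:coupling} is
\[
Y(0)=\one\{U<0.2\},\qquad Y(1)=\one\{U>0.6\},\qquad Y(2)=\one\{U>0.4\}.
\]
Under it, $\kappa$ has gain $0.2$ and harm $0.1$. This already shows that $\kappa$ is no better than moving arm $0$ directly to arm $2$. The worst-case harm of $\kappa$, which is $0.3$, is never needed.
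\end{example}

\section{The lexical leapfrogging theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $t$ from Lemma~\ref{lem:np}. By A1, the transition $\kappa^*$ raises the mean outcome by $\E(t\Delta)$. It is feasible because $\EH_{\kappa^*,\gamma}=\E(tH_\gamma)\leq\E(tH)\leq B$ for every $\gamma\in\GF$.

Let $\kappa$ be any feasible transition and $c$ its net outflow fraction. Lemma~\ref{lem:outflow} gives $\E(cH)\leq B$. Hence, by Lemmas~\ref{lem:outflow} and~\ref{lem:np},
\[
\E_\kappa\{Y(Z')-Y(Z)\}\leq\E(c\Delta)\leq\E(t\Delta)=\E_{\kappa^*}\{Y(Z')-Y(Z)\}.
\]
Since $\E\{Y(Z)\}$ does not depend on the transition, $\kappa^*$ solves \eqref{eq:problem}.
\end{proof}

\begin{remark}
The Fr\'echet class was used only to obtain \eqref{eq:coupling} and the measurability of $H$. The proof therefore also covers the restricted classes $\Gamma(x)\subseteq\GF(x)$ of \citet[Remark~1]{sfz}, with $H$ now the supremum over $\Gamma(x)$. These classes constrain each pair $(Y^*,Y(z))$ separately, so all pairs can be brought within $\varepsilon$ of their suprema at once. They also allow any one $Y(z)$ to be recoupled below $Y^*$ without changing the joint law of the rest. Doing this for each arm off $S$ gives \eqref{eq:coupling}. For a restricted class and uncountable $\mathcal X$, the measurability of $H$ and of these choices has to be assumed or checked separately.
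\end{remark}

\section{Discussion}\label{sec:discussion}

The proof gives each hypothesis a separate role. Subadditivity makes $H_\gamma$ a potential: the expected harm of a move is at least the potential of its origin minus that of its destination. A policy maker might hope to save harm by stopping at an intermediate arm that still has positive potential. Stochastic dominance rules out this saving, because the data cannot exclude that every arm receiving a net inflow has potential zero, while every shrinking arm has essentially its largest possible potential. Stopping early thus gives up welfare without lowering the worst-case harm, which is why the optimal transition leapfrogs.

\appendix
\section{Measurability}\label{app}

We verify that $H$ is measurable and that \eqref{eq:coupling} can be achieved measurably in $x$. For countable $\mathcal X$ there is nothing to check. Such a selection is also implicit in equation~(7) of \citet{sfz}, where a supremum is exchanged with an expectation. For general Borel costs the optimal transport value need not be a Borel function of the marginals \citep{toneian}. Here, however, monotonicity of $h$ reduces the supremum to a fixed countable family of couplings, which are shuffles in the sense of \citet{shuffles}.

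Let $Q_z(u\mid x)$ be the quantile function of $\gamma_z(x)$, and put
\[
g_{z,x}(u,v)=h\big(Q_{z^*(x)}(u\mid x)-Q_z(v\mid x)\big),\qquad u,v\in(0,1).
\]
This is nonnegative, jointly measurable in $(x,u,v)$, nonincreasing in $u$ and nondecreasing in $v$. Any pair of real random variables has the law of its two quantile functions applied to some pair $(U,V)$ of uniform variables \citep{sklar}. So $H(z,x)$ is the supremum of $\E g_{z,x}(U,V)$ over such pairs.

For $n\geq1$ let $I_i=((i-1)/n,i/n)$, $i=1,\dots,n$. For a permutation $\pi$ of $\{1,\dots,n\}$, let $T_\pi$ translate each $I_i$ onto $I_{\pi(i)}$. We claim that
\begin{equation}\label{eq:countable}
H(z,x)=\sup_{n,\pi}\E g_{z,x}(U,T_\pi U).
\end{equation}
The right side is at most $H(z,x)$ because $T_\pi U$ is uniform. Conversely, fix a pair $(U,V)$ and write $g=g_{z,x}$. Let $a_{ij}$ be the infimum of $g$ on $I_i\times I_j$, and let $p_{ij}=\Prob(U\in I_{i+1},V\in I_{j-1})$, with indices modulo $n$. The matrix $(np_{ij})$ is doubly stochastic, hence a convex combination of permutation matrices \citep{birkhoff}. Also $g\leq a_{ij}$ on $I_{i+1}\times I_{j-1}$ when $i<n$ and $j>1$, by monotonicity. Therefore
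\[
\max_\pi\E g(U,T_\pi U)\geq\max_\pi\frac1n\sum_i a_{i\pi(i)}\geq\sum_{i,j}p_{ij}a_{ij}
\geq\E\big[g(U,V)\one\{U>\tfrac1n,\,V<1-\tfrac1n\}\big].
\]
The last term increases to $\E g(U,V)$ as $n\to\infty$, which proves \eqref{eq:countable}.

Thus $H$ is a countable supremum of measurable functions. List the maps $T_\pi$ in a sequence. For $(z,x)\in S$ with $z\neq z^*(x)$, let $T_{z,x}$ be the first that comes within $\varepsilon$ of the supremum in \eqref{eq:countable}. For all other $(z,x)$, let $T_{z,x}$ be the identity. The law $\gamma(x)$ of $(Q_z(T_{z,x}U\mid x):z\in\mathcal Z)$ is then measurable in $x$, lies in $\GF(x)$, and satisfies \eqref{eq:coupling}.

\end{document}
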